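# Reinforcement Learning in Slowly Switching Non-Stationary Markov Decision Processes: Virtual Restarts and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Switching Non-Stationary Markov Decision Process (SNS-MDP), a hidden Markov chain selects the dynamics and rewards at every step. The SNS value function and the averaged MDP are defined through the stationary law of this chain. We ask whether any algorithm can learn them from one trajectory without resets. Temporal-difference (TD) learning does not, however slow the switching. The answer depends on the product of the switching probability $\varepsilon$ and the time $T$ needed to reach the state of interest. If $\varepsilon T>1/2$, learning is impossible in general, even with two hidden modes. If $\varepsilon T$ is below an absolute constant, we give a model-free estimator that is consistent for any number of modes, with no rank or separation condition. In this regime we prove that the minimax error after $n$ steps is $n^{-1/2+\Theta(\varepsilon T)}$. For two-state systems with transition probabilities at least $\alpha$, we locate the threshold for identification exactly, at $\varepsilon=\alpha$.

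## 1 Introduction

Reinforcement learning agents often work under conditions that they neither control nor observe, such as the quality of a wireless channel. Amiri and Magnússon [1] model this by an SNS-MDP, in which a hidden chain $E_t$ chooses the current MDP from a finite family. They define the SNS value of a state $x$ as the expected return when the system starts at $x$ and the hidden mode is drawn from its stationary law. They also study the MDP obtained by averaging the modes under that law.

Both objects describe an experiment that a continuing agent never performs. The agent is not placed at $x$. It arrives there, and some modes make arrival more likely than others. The modes seen at $x$ are therefore a biased sample. In Section 4.1 we show that, for this reason, the TD and Q-learning limits stated in [1] do not hold in general.

This leaves the question of whether these objects can be learned at all. Recovering the hidden model is not an option, since the number of modes is unknown and the modes need not be distinguishable. We show that recovery is unnecessary. When switching is slow enough, the times at which the agent visits $x$ contain all the information needed to remove the bias.

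Our contributions are the following.

1. We construct *virtual restarts*. These are explicit signed weights, computed from visit times alone, that imitate a reset to $x$. At order $k$ the bias is at most $2^{-k}$, while the standard deviation is only $e^{O(\varepsilon Tk)}$ (Theorem 1).
2. We use them to learn the SNS value, the averaged MDP and its optimal Q-table with error $n^{-1/2+O(\varepsilon T)}$. The bounds do not involve the number of modes (Theorem 2 and Corollary 1).
3. We prove a lower bound of $n^{-1/2+\Omega(\varepsilon T)}$ for every estimator. The parametric rate is thus unattainable at any positive switching probability (Theorem 3).
4. We show that identification fails when $\varepsilon T>1/2$, and we find the exact threshold for two states (Theorem 4).

## 2 Related Work

The closest work is [1], which defines the model and the quantities that we estimate. It also observes that the current mode cannot in general be inferred. Our results show that this does not prevent learning averages over the mode. The actual limits of TD-learning and Q-learning under partial observation were found by Singh, Jaakkola and Jordan [2]. Recent minimax bounds for exogenous contextual MDPs [3] concern observed i.i.d. contexts, for which the sampling bias studied here is absent.

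In econometrics, the problem is to separate state dependence from unobserved heterogeneity. Kasahara and Shimotsu [4] and Higgins and Jochmans [5] identify finite mixtures of Markov chains under rank conditions. Hu and Shum [6] allow the latent variable to evolve, under injectivity and distinct-eigenvalue conditions. These results recover the whole latent model, so they need observations rich enough to distinguish its values. Torgovitsky [7] avoids such conditions and obtains bounds. We obtain point identification and rates when the modes may far outnumber the observed states, and may be arbitrarily similar.

Off-policy evaluation with hidden variables [8, 9] corrects for a change in the *actions*. Hu and Wager [9] prove a minimax exponent that depends on mixing and overlap, which resembles our result in form. Their weights use known action probabilities. Our intervention is on the *state*, and the probability of reaching a state depends on the hidden mode and is unknown.

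Several of our tools have precedents. Duffie and Glynn [10] estimate parametric Markov models sampled at state-dependent times. Matrix power-series equations such as Eq. (5) are standard in matrix-analytic methods [11]. The trade between bias and variance in analytic extrapolation also determines the rates of population recovery [12]. The counterexample in Theorem 4 is an intertwining in the sense of Rogers and Pitman [13], realized by a coupling of the kind used by Diaconis and Fill [14].

## 3 Notation

Matrices are bold, and $\|\mathbf X\|$ is the largest absolute row sum. An *observable* is a real measurable function of the observed trajectory $(S_t,A_t,R_t)_{t\ge0}$. We write $f\circ\theta_t$ for the observable $f$ evaluated on the trajectory from time $t$ onward. The mixing time $t_{\rm mix}$ is the time after which the hidden chain is within total variation $1/4$ of stationarity from every start. After $j\,t_{\rm mix}$ steps the distance is at most $2^{-j}$ [15, Section 4.5].

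## 4 Switching Non-Stationary Markov Decision Processes

**Definition 1 ([1]).** An SNS-MDP has finite sets $\mathcal S,\mathcal A,\mathcal E$ of states, actions and hidden modes, kernels $p_e(s'\mid s,a)$, rewards $r_e(s,a)\in[0,1]$, a discount $\gamma\in(0,1)$, and an irreducible aperiodic kernel $q$ on $\mathcal E$. At time $t$ the agent receives $R_t=r_{E_t}(S_t,A_t)$. Then $S_{t+1}\sim p_{E_t}(\cdot\mid S_t,A_t)$ and $E_{t+1}\sim q(\cdot\mid E_t)$ are drawn independently.

Let $\mathbf M(e,e')=q(e'\mid e)$, and let $\pi$ be its stationary law. The *averaged MDP* has kernel $\bar p=\sum_e\pi(e)p_e$ and reward $\bar r=\sum_e\pi(e)r_e$.

Fix a stationary policy $\mu$, and put $\mathbf P_e(s,s')=\sum_a\mu(a\mid s)p_e(s'\mid s,a)$. Write $\mathbb E_{s,e}$ for expectation given $(S_0,E_0)=(s,e)$. For a state $x$, the *restart law* is the law of the observed trajectory under
$$\mathbb E_x=\sum_e\pi(e)\,\mathbb E_{x,e}.$$
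The quantities of interest are expectations under this law:
$$v^{\rm SNS}(x)=\mathbb E_x\sum_{t\ge0}\gamma^tR_t,\qquad \mu(a\mid x)\,\bar p(s'\mid x,a)=\mathbb E_x\mathbf 1\{A_0=a,\ S_1=s'\},\tag{1}$$
and similarly for $\bar r$.

The agent sees one trajectory of length $n$. We call its initial law *admissible* if $E_0\sim\pi$. The state $S_0$ may depend on $E_0$ in any way. In particular, a stationary law of $(S_t,E_t)$ is admissible.

### 4.1 Failure of Direct TD-Learning

**Proposition 1.** Let $\mathcal S=\mathcal E=\{0,1\}$, with one action. Let the mode flip with probability $\varepsilon\in(0,1/2)$. Set $\mathbf P_e(s,e)=3/4$ and $r_e(s)=\mathbf 1\{s=e\}$, and put $c=3/4-\varepsilon/2$. At either state, the value of the averaged MDP, the SNS value and the limit of TD(0) are, respectively,
$$\frac1{2(1-\gamma)}\;<\;\frac12+\frac{\gamma c}{1-\gamma}\;<\;\frac{c}{1-\gamma}.$$

*Proof.* The averaged reward is $1/2$. From any start, $\Pr[S_t=E_t]=c$ for $t\ge1$. This gives the first two values. By [2], TD(0) converges to the value of the reward process obtained by weighting mode $e$ at state $s$ with the stationary probability $\Pr[E_t=e\mid S_t=s]$. By symmetry, this process has reward $c$ at both states. ∎

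With one action, Q-learning is TD(0). The example therefore contradicts Theorems 1, 2 and 5 of [1] as stated. Their proofs treat $S_t$ and $E_t$ as independent, which is valid for i.i.d. modes. The discrepancy persists as $\varepsilon\to0$.

## 5 Policy Evaluation by Virtual Restarts

Fix a state $x$, a number $\varepsilon>0$ and an integer $T\ge2$.

**Assumption 1.** For every mode $e$, we have $q(e\mid e)\ge1-\varepsilon$. Moreover, the chain with fixed transition matrix $\mathbf P_e$ hits $x$ in expected time at most $T$ from every state.

At a deterministic time $L$, the mode has law $\pi$. If the agent then waits for its next visit to $x$, the mode may change in the meantime, which leaves a bias of order $\varepsilon T$. We remove this bias by running the hidden chain backward for the length of the wait. The backward step is assembled from later visits to $x$.

Set
$$L=800T,\qquad \omega=24\,\varepsilon L,\qquad m=\lceil(2/\omega)\ln(2/\omega)\rceil .$$
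Define visit times and relative delays by $\tau_0=0$ and
$$\tau_j=\min\{t\ge\tau_{j-1}+L:\ S_t=x\},\qquad d_j=(\tau_j-\tau_{j-1}-L)/L .$$
Let $b_0=1$ and $b_i(d)=d(d+1)\cdots(d+i-1)/i!$, so that $(1-z)^{-d}=\sum_ib_i(d)z^i$. Define operators on observables by
$$B_if=b_i(d_1)\,f\circ\theta_{\tau_1},\qquad U=B_0 .$$
With the moving-average polynomial $a(u)=\omega\sum_{j=0}^{m-1}(1-\omega)^ju^j$, put
$$G_j=(I-U)\,a(U)\,(I-a(U))^{j-1},\qquad j\ge1 .$$
Starting from $C_0=0$, define for $j\ge1$
$$Z_j=G_j-C_{j-1},\qquad C_j=\sum_{i=1}^jB_i\sum_{\substack{j_1+\dots+j_i=j\\ j_1,\dots,j_i\ge1}}Z_{j_1}\cdots Z_{j_i}.\tag{2}$$

**Definition 2.** The *virtual restart* of order $k$ is $\Psi_k=U+C_1+\dots+C_k$.

By induction, $Z_j$ is a polynomial of degree at most $jm$ in the $B_i$. Hence, with $D=km+1$,
$$\Psi_kg=\sum_{j=1}^{D}W_j(d_1,\dots,d_j)\;g\circ\theta_{\tau_j}.$$
The weights $W_j$ depend on the model only through $\varepsilon$ and $T$. They can be computed with a number of arithmetic operations polynomial in $D$. To do so, run Eq. (2) with $B_i$ replaced by the matrix indexed by $\{0,\dots,D\}$ that has $b_i(d_j)$ in position $(j-1,j)$ and zeros elsewhere. Then $W_j$ is entry $(0,j)$ of $\Psi_k$.

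For an observable $g$, write $\bar g(e)=\mathbb E_{x,e}\,g$.

**Theorem 1.** Let Assumption 1 hold with $\varepsilon T\le10^{-7}$, and let $|g|\le1$. For all $k\ge1$ and all $(s,e)$,
$$\big|\mathbb E_{s,e}[\Psi_kg]-(\mathbf M^L\bar g)(e)\big|\le2^{-k}.$$
For every admissible initial law,
$$\big|\mathbb E[\Psi_kg]-\mathbb E_xg\big|\le2^{-k},\qquad \mathbb E\big[(\Psi_kg)^2\big]^{1/2}\le2e^{33\omega k}.$$

*Proof.* See Section 10.

The quantity $(\mathbf M^L\bar g)(e)$ is the mean of $g$ that the agent would obtain if it were moved to $x$ at time $L$, with the hidden chain left undisturbed.

We now average over windows of one trajectory. Suppose that $g$ depends only on the first $H$ transitions. Let $k=\lceil\frac12\log_2n\rceil$. Choose an integer $\Delta$ with $2DL+H+t_{\rm mix}\le\Delta\le n$, and put $N=\lfloor n/\Delta\rfloor$. The estimator is
$$\hat g_n=\frac1N\sum_{i=0}^{N-1}\big(\mathbf 1\{\tau_D\le2DL\}\,\Psi_kg\big)\circ\theta_{i\Delta}.\tag{3}$$

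**Theorem 2.** Under the hypotheses of Theorem 1, for every admissible initial law,
$$\mathbb E\,|\hat g_n-\mathbb E_xg|\le10\,n^{24\omega}\sqrt{\Delta/n}.$$

*Proof.* See Section 11.

The estimator needs $\varepsilon$, $T$ and an upper bound on $t_{\rm mix}$. One may take
$$\Delta=O\Big(t_{\rm mix}+H+\varepsilon^{-1}\log\tfrac1{\varepsilon T}\,\log n\Big).$$
Since $24\omega<1/20$, the error tends to zero for fixed $\varepsilon$. To estimate $(1-\gamma)v^{\rm SNS}(x)$, take $g=(1-\gamma)\sum_{t<H}\gamma^tR_t$ with $H=\lceil\ln n/(1-\gamma)\rceil$. The truncation costs at most $1/n$.

## 6 Learning the Averaged MDP

Let $\bar Q^\star$ be the optimal Q-table of the averaged MDP. It solves the Bellman equation in [1, Lemma 2], and is the intended limit of Q-learning there.

**Corollary 1.** Suppose that $\mu(a\mid s)\ge\mu_{\min}>0$, that Assumption 1 holds for every $x$, and that $\varepsilon T\le10^{-7}$. Take $\Delta$ as above with $H=1$. From one trajectory with an admissible initial law, one can compute a table $\hat Q_n$ with
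$$\mathbb E\max_{s,a}|\hat Q_n(s,a)-\bar Q^\star(s,a)|\le\frac{30\,|\mathcal S|^2|\mathcal A|}{\mu_{\min}(1-\gamma)^2}\;n^{24\omega}\sqrt{\Delta/n}.$$

*Proof.* Estimate each entry of $\bar p$ and $\bar r$ by Eqs. (1) and (3). Clip the rewards to $[0,1]$. Project each transition row onto the simplex in $\ell^1$, which at most doubles its error. Let $\hat Q_n$ be the optimal table of the resulting MDP $(\hat p,\hat r)$. By the Bellman contraction, its error is at most
$$(1-\gamma)^{-2}\max_{s,a}\big(|\hat r(s,a)-\bar r(s,a)|+\|\hat p(\cdot\mid s,a)-\bar p(\cdot\mid s,a)\|_1\big).$$
Bound the maximum by a sum and apply Theorem 2. ∎

This is a statement about estimation. We do not claim that the greedy policy of $\bar Q^\star$ is optimal in the switching system.

## 7 The Minimax Rate in SNS-MDPs

The loss in the exponent of Theorem 2 cannot be avoided, and its order $\varepsilon T$ is correct.

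**Theorem 3.** Let $\varepsilon T\le10^{-7}$. There is $c=c(\varepsilon,T,\gamma)>0$ such that the following holds for all large $n$. For every estimator $\hat v_n$ there is a model satisfying Assumption 1, started in stationarity, for which
$$\mathbb E\,|\hat v_n-v^{\rm SNS}(x)|\ge c\,n^{-1/2+\varepsilon T/20}.$$
The model has two states, one action, strictly positive matrices $\mathbf P_e$, at most $\ln n$ modes, and $t_{\rm mix}\le4\varepsilon^{-1}\ln n$. The same statement holds for estimating $\bar p(x\mid x)$.

*Proof.* See Section 12.

Let $\mathcal R_n$ be the minimax expected error for $v^{\rm SNS}(x)$ over all models with admissible initial laws that satisfy Assumption 1 and $t_{\rm mix}\le4\varepsilon^{-1}\ln n$. For this class we can take $\Delta=O(\log n)$. Theorems 2 and 3 then give the following.

**Corollary 2.** For $\varepsilon T\le10^{-7}$ and all large $n$, we have $\mathcal R_n=n^{-1/2+\Theta(\varepsilon T)}$, with absolute constants in $\Theta(\cdot)$.

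## 8 The Threshold for Identification

We say that the restart law is *identified* in a class if any two models in the class, with admissible initial laws and the same law of the observed trajectory under $\mu$, have the same restart law at $x$. Under a one-step minorization, the threshold for identification can be located much more precisely than the constant $10^{-7}$ suggests.

**Theorem 4.** Consider models with $q(e\mid e)\ge1-\varepsilon$ for all $e$, and any finite number of modes.

**(a)** Let $\alpha\in(0,1)$. In the class where $\mathbf P_e(s,x)\ge\alpha$ for all $e,s$, the restart law is identified if $\varepsilon\le\alpha/4$. It is not identified if $\varepsilon>\alpha/2$.

**(b)** Let $\alpha\in(0,1/2)$. In the class with two states where all entries of all $\mathbf P_e$ are at least $\alpha$, the restart law is identified if $\varepsilon<\alpha$. It is not identified if $\varepsilon>\alpha$.

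In both negative statements, a two-mode model and a one-mode model have the same stationary observed law, but different values of $v^{\rm SNS}(x)$ and of $\bar p(x\mid x)$.

*Proof.* See Section 13.

Taking $\alpha=1/T$ in part (a) shows that no estimator is consistent on the class of Assumption 1 when $\varepsilon T>1/2$. The data can look exactly like a stationary Markov chain and still give the wrong SNS value.

## 9 Conclusion

The SNS value and the averaged MDP can be learned without resets when the hidden chain switches slowly compared with the time needed to reach a state. No information about the modes themselves is required. The price is a loss of order $\varepsilon T$ in the exponent of the rate, and identification fails once $\varepsilon T$ exceeds $1/2$. Our constants are far from optimal, and we make no claim about practical sample sizes. The exact minimax exponent remains open, as does the exact threshold for more than two states.

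## 10 Proof of Theorem 1

We read the recursion (2) in two ways. With matrices on the modes it controls the bias, and with operators on $L^2$ it controls the variance.

Write $\tau=\tau_1$, $d=d_1$, $\ell=8T$ and $\delta=\varepsilon L$. Then $L=100\ell$ and $\omega=24\delta<1/500$. Let $I_j$ be the block of times $[L+j\ell,\,L+(j+1)\ell)$, for $j\ge0$.

**Lemma 1.** From every start, $\Pr[\tau\ge L+j\ell]\le4^{-j}$ and $\Pr[E_\tau\ne E_0]\le3\delta/2$. For every admissible initial law,
$$\Pr[\tau\in I_j,\ E_\tau=e]\le2\cdot4^{-j}\pi(e),\qquad \Pr[E_\tau=e]\le(1+\delta)\pi(e).$$

*Proof.* Write $\mathbf M=(1-\varepsilon)\mathbf I+\varepsilon\mathbf K$. The matrix $\mathbf K$ is stochastic and $\pi\mathbf K=\pi$. Generate the modes with independent Bernoulli$(\varepsilon)$ coins: if coin $t$ shows 1, then $E_{t+1}\sim\mathbf K(E_t,\cdot)$, and otherwise $E_{t+1}=E_t$. Call a block *quiet* if all its coins show 0. Let $N_j$ count the quiet blocks among $I_0,\dots,I_{j-1}$.

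Given all coins and modes, $S_t$ is a Markov chain with transition matrices $\mathbf P_{E_t}$. By Markov's inequality, it avoids $x$ throughout a quiet block with probability at most $T/\ell=1/8$. Thus
$$\Pr[\tau\ge L+j\ell\mid\text{coins and modes}]\le8^{-N_j},\qquad \mathbb E\,8^{-N_j}\le(1/8+\varepsilon\ell)^j\le4^{-j}.$$
This proves the first claim. It also gives $\Pr[E_\tau\neq E_0]\le\varepsilon\,\mathbb E\tau\le\varepsilon(L+4\ell/3)\le3\delta/2$.

Now let $E_0\sim\pi$, and put $t_j=L+(j+1)\ell$. Since $\pi\mathbf K=\pi$, the mode $E_{t_j}$ has law $\pi$ and is independent of the coins. Given the past at a time $\tau\in I_j$, the coins in $[\tau,t_j)$ all show 0 with probability at least $1/2$. Hence
$$\Pr[\tau\in I_j,\ E_\tau=e]\le2\Pr[\tau\ge L+j\ell,\ E_{t_j}=e]\le2\pi(e)\,\mathbb E\,8^{-N_j}.$$

Finally, $E_\tau=e$ implies that $E_L=e$ or that some coin in $[L,\tau)$ shows 1. Applying the same argument to the second case gives
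$$\frac{\Pr[E_\tau=e]}{\pi(e)}\le1+2\sum_{j\ge0}\mathbb E\big[8^{-N_j};\ \text{one of }I_0,\dots,I_j\text{ is not quiet}\big]\le1+2\sum_{j\ge0}(j+1)\,\varepsilon\ell\,4^{1-j}.$$
The right side is at most $1+15\varepsilon\ell\le1+\delta$. ∎

Let $\mathcal H$ be the $L^2$ space of the restart law. For $i\ge1$ put
$$\chi_i=\sqrt2\sum_{j\ge0}2^{-j}\,b_i\big((j+1)/100\big).$$
On $\{\tau\in I_j\}$ we have $d\le(j+1)/100$. By Lemma 1 and the strong Markov property, $B_i$ has norm at most $\chi_i$, and $U$ has norm at most $1+\delta$. This holds for them as maps from $\mathcal H$ to the $L^2$ space of any admissible initial law, including $\mathcal H$ itself. Moreover,
$$\sum_{i\ge1}\chi_i2^{-i}=\sqrt2\sum_{j\ge0}2^{-j}\big(2^{(j+1)/100}-1\big)<\frac1{16}.\tag{4}$$

Define the matrices $\mathbf B_i^s(e,e')=\mathbb E_{s,e}[b_i(d);\,E_\tau=e']$. Abbreviate $\mathbf B_i=\mathbf B_i^x$ and $\mathbf U=\mathbf B_0$. Lemma 1 gives $\|\mathbf B_i^s\|\le\chi_i$ for $i\ge1$, and $\|\mathbf I-\mathbf U\|\le3\delta$. The strong Markov property gives
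$$\mathbb E_{s,e}[B_{i_1}B_{i_2}\cdots B_{i_j}g]=(\mathbf B^s_{i_1}\mathbf B_{i_2}\cdots\mathbf B_{i_j}\bar g)(e).$$
Let $\mathbf G_j,\mathbf Z_j,\mathbf C_j$ be obtained from $G_j,Z_j,C_j$ by substituting $\mathbf B_i$ for $B_i$. Let $\mathbf C_j^s$ be $\mathbf C_j$ with the leftmost factor $\mathbf B_i$ in Eq. (2) replaced by $\mathbf B_i^s$.

The next lemma is a matrix form of Wald's identity.

**Lemma 2.** For every state $s$,
$$\mathbf M^L=\sum_{i\ge0}\mathbf B_i^s\,(\mathbf I-\mathbf M^L)^i.\tag{5}$$

*Proof.* Since $\|\mathbf I-\mathbf M\|\le2\varepsilon$, the matrix $\mathbf M$ is invertible and $\|\mathbf M^{-1}\|\le(1-2\varepsilon)^{-1}$. The row vector $X_t=\mathbf M^{L-t}(E_t,\cdot)$ is a martingale for the joint process, because the next mode has law $q(\cdot\mid E_t)$ given the entire past. Up to time $\tau$, its $\ell^1$ norm is at most $(1-2\varepsilon)^{-(\tau-L)}$. This bound is integrable by Lemma 1, as $(1-2\varepsilon)^{-\ell}<2$. Optional stopping gives
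$$\mathbf M^L(e,\cdot)=\mathbb E_{s,e}\big[\mathbf M^{-(\tau-L)}(E_\tau,\cdot)\big].$$

For each integer $t\ge0$, the identity $u^{-t}=\sum_ib_i(t/L)(1-u^L)^i$ holds on the disc $|u-1|<3\varepsilon$. Indeed, $|1-u^L|<1/2$ there, and the two analytic functions agree for real $u$. The disc contains the spectrum of $\mathbf M$, so we may substitute $u=\mathbf M$. Take $t=\tau-L$. Since $\|\mathbf I-\mathbf M^L\|\le2\delta$, Eq. (4) justifies exchanging the sum and the expectation. ∎

The moving average was chosen so that $\mathbf G_j$ decays quickly while $G_j$ grows at most slowly.

**Lemma 3.** We have $\|\mathbf G_j\|\le3\delta\,4^{1-j}$ and $\sum_j\mathbf G_j=\mathbf I-\mathbf U$. On $\mathcal H$, we have $\|G_j\|\le2\omega(1+\omega)^{j-1}$.

*Proof.* The matrix $\mathbf U$ is stochastic, so $\|a(\mathbf U)\|\le1$ and $\|\mathbf I-\mathbf U^j\|\le3\delta j$. Also
$$\mathbf I-a(\mathbf U)=(1-\omega)^m\mathbf I+\omega\sum_{j<m}(1-\omega)^j(\mathbf I-\mathbf U^j).$$
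This has norm at most $\omega/2+3\delta/\omega\le1/4$. The bound on $\mathbf G_j$ follows, and summing the geometric series gives $\mathbf I-\mathbf U$.

On $\mathcal H$, put $V=(1-\omega)U$ and $A=I-V$. Then $\|V\|\le1-\omega/2$. Hence $\|V^m\|\le\omega/2$, $\|\omega A^{-1}\|\le2$, and $\langle Af,f\rangle\ge\frac\omega2\|f\|^2$. The last inequality gives
$$\|(A-\omega I)f\|^2=\|Af\|^2-2\omega\langle Af,f\rangle+\omega^2\|f\|^2\le\|Af\|^2,$$
so $\|I-\omega A^{-1}\|\le1$. Since $a(U)=\omega A^{-1}(I-V^m)$ and $A-\omega I=(1-\omega)(I-U)$, we have
$$I-a(U)=(I-\omega A^{-1})+\omega A^{-1}V^m,\qquad (I-U)a(U)=\frac{\omega}{1-\omega}(I-\omega A^{-1})(I-V^m).$$
Their norms are at most $1+\omega$ and $2\omega$, respectively. ∎

**A common bound.** In either the matrix or the operator setting, suppose that $0<\rho\le2$ and $\sum_j\|G_j\|\rho^j\le1/8$. Put $z_J=\sum_{j\le J}\|Z_j\|\rho^j$. Eq. (2) gives
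$$z_J\le\tfrac18+\rho\sum_{i\ge1}\chi_i\,z_{J-1}^{\,i}.$$
By Eq. (4), $\sum_i\chi_i4^{-i}\le1/32$. Induction from $z_0=0$ therefore yields
$$\sum_j\|Z_j\|\rho^j\le\tfrac14,\qquad\sum_j\|C_j\|\rho^j\le\tfrac1{32}.\tag{6}$$
The second bound uses only the estimate $\chi_i$ for the leftmost factor of $C_j$. It thus holds for $\mathbf C_j^s$ as well, and for $C_j$ as a map into the $L^2$ space of any admissible initial law.

**The bias.** For matrices we can take $\rho=2$, since $\sum_j\|\mathbf G_j\|2^j\le12\delta\le1/8$. Then $\mathbf Z=\sum_j\mathbf Z_j$ converges absolutely and $\|\mathbf Z\|\le1/4$. Summing Eq. (2) shows that $\mathbf Z$ is a fixed point of
$$\mathbf X\mapsto\mathbf I-\mathbf U-\sum_{i\ge1}\mathbf B_i\mathbf X^i .$$
By Lemma 2 with $s=x$, the matrix $\mathbf I-\mathbf M^L$ is also a fixed point, and its norm is at most $2\delta$. On the ball of radius $1/4$, the map has Lipschitz constant at most $\sum_ii\chi_i4^{1-i}\le1/8$. Hence $\mathbf Z=\mathbf I-\mathbf M^L$.

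Lemma 2 for general $s$ now gives $\mathbf B_0^s+\sum_{j\ge1}\mathbf C_j^s=\mathbf M^L$. By Eq. (6),
$$\big|\mathbb E_{s,e}[\Psi_kg]-(\mathbf M^L\bar g)(e)\big|\le\sum_{j>k}\|\mathbf C_j^s\|\le2^{-k}.$$
Averaging over an admissible initial law and using $\pi\mathbf M^L=\pi$ gives the second bias bound.

**The variance.** For operators take $\rho=(1-16\omega)/(1+\omega)$. Lemma 3 gives $\sum_j\|G_j\|\rho^j\le2\omega/(16\omega)=1/8$. Also $\rho^{-1}\le e^{33\omega}$. By Eq. (6),
$$\mathbb E[(\Psi_kg)^2]^{1/2}\le1+\delta+\rho^{-k}/32\le2e^{33\omega k}.\qquad∎$$

## 11 Proof of Theorem 2

Let $J_j$ be the index of the block that contains $\tau_j-\tau_{j-1}$. By Lemma 1, the conditional mean of $2^{J_j}$ given the past at $\tau_{j-1}$ is at most 2. If $\sum_{j\le D}J_j<2D$, then $\tau_D\le D(L+3\ell)\le2DL$. Markov's inequality thus gives, from any start,
$$\Pr[\tau_D>2DL]\le2^{-D}\le4^{-k}.$$

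Let $Y_i$ be the $i$-th summand of Eq. (3). Let $\mathcal F_i$ be the history of the joint process up to $(S_{i\Delta},E_{i\Delta})$. Then $Y_i$ is $\mathcal F_{i+1}$-measurable, and the law of $(S_{i\Delta},E_{i\Delta})$ is admissible. Put $f=\mathbf M^L\bar g$ and $K=2e^{33\omega k}$. We split $Y_i-\mathbb E_xg$ into three terms.

1. The terms $Y_i-\mathbb E[Y_i\mid\mathcal F_i]$ are martingale differences. By Theorem 1, their average has $L^2$ norm at most $K/\sqrt N$.
2. By Theorem 1, and Cauchy–Schwarz on the event $\{\tau_D>2DL\}$, each term $\mathbb E[Y_i\mid\mathcal F_i]-f(E_{i\Delta})$ has $L^1$ norm at most $(1+K)2^{-k}$.
3. The terms $f(E_{i\Delta})-\mathbb E_xg$ are centered and have variance at most 1. Since $\Delta\ge t_{\rm mix}$, their covariance at lag $j$ is at most $2\cdot2^{-j}$ in absolute value. Their average has variance at most $5/N$.

Finally, $2^{-k}\le n^{-1/2}$, $N\ge n/(2\Delta)$ and $K\le2.2\,n^{24\omega}$. Adding the three bounds proves the theorem. ∎

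## 12 Proof of Theorem 3

We build two models whose observed laws are much closer than their SNS values. In this section, $c,C>0$ may depend on $\varepsilon,T,\gamma$, but not on $k$ or $n$.

### 12.1 A Renewal Family

The states are $x$ and $y$, and the reward is $\mathbf 1\{s=y\}$. Mode 0 has $\mathbf P_0(x,x)=\sigma$ and $\mathbf P_0(y,x)=\beta$. All other modes send both states to $x$.

After a step in mode 0, the hidden chain makes an excursion of $i\ge0$ stages with probability $w_i$, and then returns to mode 0. Each stage has a geometric duration with generating function
$$u(z)=\frac{\varepsilon z}{1-(1-\varepsilon)z}.$$
Write $w(u)=\sum_iw_iu^i$. The time between successive steps in mode 0 has generating function $J(z)=z\,w(u(z))$. Put $\kappa=w_0(\sigma-\beta)$.

A visit to $y$ implies that the previous mode was 0, so the visits to $y$ form a renewal process. Let $F(z)$ be the generating function of its gaps. Let $V(z)$ be that of the time to reach $y$ from $x$, given that the previous mode was 0. Conditioning on the next step in mode 0 gives
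$$V=J\,(1-\sigma+\sigma V).$$
Starting from $y$ instead matters only if the current mode is 0, so $F=V+\kappa z(1-V)$. Therefore
$$1-F(z)=(1-\kappa z)\,\frac{1-J(z)}{1-\sigma J(z)}.\tag{7}$$

Under the restart law, $y_t=\Pr[S_t=y]$ satisfies $y_0=0$ and $y_{t+1}=\pi(0)(1-\sigma)+\kappa y_t$. Since $\pi(0)=1/J'(1)$, its limit is $\nu=1/F'(1)$, and $y_t=\nu(1-\kappa^t)$. Thus
$$\bar p(y\mid x)=\nu(1-\kappa),\qquad v^{\rm SNS}(x)=\nu\Big(\frac1{1-\gamma}-\frac1{1-\gamma\kappa}\Big).\tag{8}$$
It remains to change $\kappa$ while keeping $F$ almost fixed.

### 12.2 The Perturbation

The base model has
$$\sigma=1-\frac1{4T},\qquad\beta=\frac3{2T},\qquad w_0=1-\frac\varepsilon8,\qquad w_i=\frac\varepsilon8\,2^{-i}\quad(i\ge1).$$
Then $\kappa>0$ and $7/(4T)\le1-\kappa\le2/T$. For $h>0$ and a real polynomial $\phi$ with $\phi(1)=0$, set
$$\sigma_h=(1+h)\sigma,\qquad\kappa_h=(1+h)\kappa,\qquad w^h=w+h\phi,\qquad\beta_h=\sigma_h-\kappa_h/w^h_0 .$$
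Let $F_h$ be the resulting function in Eq. (7). Differentiation gives
$$\partial_hF_h\big|_{h=0}=\frac{z(1-\sigma)(1-\kappa z)}{(1-\sigma J)^2}\,\big(\phi(u)-\Phi(u)\big),\tag{9}$$
where $u=u(z)$ and
$$\Phi(u)=\frac{(1-J)(\sigma w(u)-\kappa)}{(1-\sigma)(1-\kappa z)}=\frac{\big(\varepsilon+(1-\varepsilon)u-u\,w(u)\big)\big(\sigma w(u)-\kappa\big)}{(1-\sigma)\big(\varepsilon+(1-\varepsilon-\kappa)u\big)}.$$
We have $\Phi(1)=0$. The only possible finite poles of $\Phi$ are $u=2$ and $u=-\varepsilon/(1-\varepsilon-\kappa)\le-\varepsilon T/2$. Hence $\Phi$ is analytic near the closed disc with center $3/4$ and radius $3/4+0.45\,\varepsilon T$.

Let $\Phi_k$ be the Taylor polynomial of $\Phi$ of degree $k$ at $3/4$, and choose
$$\phi=\Phi_k-\Phi_k(1),\qquad h=5^{-k},\qquad\eta=e^{-k\varepsilon T/6}.$$
Let $\mathcal D$ be the closed disc with center $3/4$ and radius $3/4+0.3\,\varepsilon T$. Cauchy's estimates give $|\phi-\Phi|\le C\eta$ on $\mathcal D$. They also bound the $i$-th Taylor coefficient by $C(4/3)^i$. Expanding in powers of $u$, the coefficients of $\phi$ therefore satisfy $\sum_i|\phi_i|\le C(7/3)^k$.

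Since $2\cdot(7/3)<5$, for large $k$ we have $|w_i^h-w_i|\le w_i/2$ for all $i$. We also have $\sigma_h<1$ and $1/T<\beta_h<1$.

Both models can be realized with modes $0,\dots,k+1$. We describe the perturbed one; the base model is the case $h=0$.

- Mode 0 moves to $i\le k$ with probability $w_i^h$, and to $k+1$ with probability $\sum_{i>k}w_i$.
- Mode $i\in\{1,\dots,k\}$ moves to $i-1$ with probability $\varepsilon$, and otherwise stays.
- Mode $k+1$ moves to $k$ with probability $\varepsilon/2$, and otherwise stays.

The holding time of mode $k+1$ has generating function $\sum_{i\ge1}2^{-i}u(z)^i$, which gives the required tail of $w^h$. Assumption 1 holds for both models.

Mode 0 is reached in mean time at most $(k+2)/\varepsilon$. Starting from mode 0, the probability of being elsewhere at any given time is at most the mean excursion length, $\sum_iiw_i^h/\varepsilon\le1/2$. So $\mathbf M^t(e,0)\ge3/8$ for all $e$ when $t\ge4(k+2)/\varepsilon$. Since $(5/8)^3<1/4$, Doeblin's bound gives
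$$t_{\rm mix}\le3\lceil4(k+2)/\varepsilon\rceil.\tag{10}$$

### 12.3 The Testing Bound

Let $r=(1-\varepsilon/2)^{-1/2}$. The Möbius map $u$ sends the disc $|z|\le r$ onto the disc with diameter $[u(-r),u(r)]\subset[-0.6\varepsilon,\,3/2]$. Since $T\ge2$, the image lies in $\mathcal D$.

On $|z|\le r$, we have $|\sigma J|\le\sigma r\,w(3/2)\le\sigma(1+\varepsilon)<1$, and $\phi(u(z))$ is bounded uniformly in $k$. The second derivative of $F_h$ in $h$ is therefore uniformly bounded for small $h$. By Eq. (9),
$$\sup_{|z|\le r}|F_h(z)-F(z)|\le C(h\eta+h^2)\le Ch\eta.\tag{11}$$

Let $f_i$ and $f_i^h$ be the gap probabilities in the two models. In the base model, a nonempty excursion has a geometric length with parameter $\varepsilon/2$. Considering a single excursion followed by a move to $y$ gives $f_i\ge c(1-\varepsilon/2)^i=c\,r^{-2i}$ for all $i\ge1$. By Parseval's identity and Eq. (11),
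$$\sum_i\frac{(f_i^h-f_i)^2}{f_i}\le C\sum_ir^{2i}(f_i^h-f_i)^2\le C(h\eta)^2 .$$

Cauchy's estimates and Eq. (11) also give $|\nu_h-\nu|\le Ch\eta$. In stationarity, the first visit to $y$ occurs at time $i$ with probability $\nu\sum_{j>i}f_j$. The laws of this time in the two models are thus within $Ch\eta$ in total variation.

The data are a function of the first visit and the next $n$ independent gaps. Relative entropy is at most the chi-squared divergence, so Pinsker's inequality bounds the total variation between the two data laws by $C\sqrt n\,h\eta$. Choose the least $k$ for which this bound is at most $1/4$. Then $k\to\infty$ with $n$, and $h\eta\ge cn^{-1/2}$. Hence
$$h=(h\eta)^{\ln5/(\ln5+\varepsilon T/6)}\ge c\,n^{-1/2+\varepsilon T/20}.$$
For large $n$ we also have $k\le0.32\ln n$. With Eq. (10), this gives the stated bounds on the number of modes and on $t_{\rm mix}$.

We have $\kappa_h-\kappa=h\kappa$, while $\nu_h-\nu=o(h)$. By Eq. (8), both targets differ by at least $ch$ between the two models.

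To make all $\mathbf P_e$ positive, let the nonzero modes move the state to $y$ with a sufficiently small probability. Since $T\ge2$, Assumption 1 still holds. By continuity at fixed $n$, the total variation stays below $1/2$, and the targets stay at least $ch/2$ apart.

Finally, we apply Le Cam's two-point bound. For any estimator, the sum of its expected errors under the two models is at least the distance between the targets times one minus the total variation. This proves the theorem. ∎

## 13 Proof of Theorem 4

### 13.1 Identification

Take two models with the same observed law. On the disjoint union of their modes, let $\mathbf M$ be the block-diagonal transition matrix. It is invertible because $\varepsilon<1/2$.

For a state $s$, let $\mathcal N_s$ be the space of row vectors $v$ such that $\sum_ev(e)\,\mathbb E_{s,e}\,g=0$ for every bounded observable $g$. Let $\mathbf D_{ss'}$ be the diagonal matrix with entries $\mathbf P_e(s,s')$. Applying the definition to $\mathbf 1\{S_1=s'\}\,g\circ\theta_1$ shows that
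$$\mathcal N_s\mathbf D_{ss'}\mathbf M\subset\mathcal N_{s'}.$$
Put $\mathcal W=\sum_s\mathcal N_s$. Since $\sum_{s'}\mathbf D_{ss'}=\mathbf I$, we have $\mathcal W\mathbf M\subset\mathcal W$, and so $\mathcal W\mathbf M=\mathcal W$.

Let $\nu^1,\nu^2$ be the two initial laws. Equality of the observed laws gives $(\nu^1(s,\cdot),-\nu^2(s,\cdot))\in\mathcal N_s$ for each $s$. Summing over $s$ gives $(\pi^1,-\pi^2)\in\mathcal W$. The restart laws agree if this vector lies in $\mathcal N_x$, so it suffices to show that $\mathcal N_x=\mathcal W$. By Riesz's lemma in finite dimensions, this follows if, in some norm,
$$\operatorname{dist}(u,\mathcal N_x)<\|u\|\quad\text{for every nonzero }u\in\mathcal W.\tag{12}$$

Fix such a $u$ and a large integer $n$. Using a fixed linear right inverse of the sum map $\bigoplus_s\mathcal N_s\to\mathcal W$, write $u\mathbf M^{-n}=\sum_sv_s^0$ with $v_s^0\in\mathcal N_s$. Define
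$$v_{s'}^{t+1}=\sum_sv_s^t\,\mathbf D_{ss'}\mathbf M\in\mathcal N_{s'},\qquad u^t=\sum_sv_s^t=u\mathbf M^{t-n}.$$
In any fixed norm, the initial ratio $\sum_s\|v_s^0\|/\|u^0\|$ is bounded independently of $n$.

*Part (a).* Use the $\ell^1$ norm, in which $\|u^{t+1}\|\ge(1-2\varepsilon)\|u^t\|$. Splitting off the common mass $\alpha$ at $x$ gives
$$\sum_s\|v_s^{t+1}\|\le\alpha\|u^{t+1}\|+(1-\alpha)\sum_s\|v_s^t\|.$$
The ratio $\varrho_t=\sum_s\|v_s^t\|/\|u^t\|$ therefore satisfies $\varrho_{t+1}\le\alpha+\frac{1-\alpha}{1-2\varepsilon}\varrho_t$. For $\varepsilon\le\alpha/4$ this recursion contracts, and its fixed point is $\alpha(1-2\varepsilon)/(\alpha-2\varepsilon)<2$. Thus $\varrho_n<2$ for large $n$.

Let $\mathbf H_s(e,\cdot)$ be the law of the mode at the first visit to $x$, starting from $(s,e)$. The strong Markov property gives $\mathcal N_s\mathbf H_s\subset\mathcal N_x$. The mean hitting time is at most $1/\alpha$, so $\|\mathbf H_s-\mathbf I\|\le2\varepsilon/\alpha\le1/2$. Hence $\sum_sv_s^n\mathbf H_s\in\mathcal N_x$ is within $\varrho_n\|u\|/2<\|u\|$ of $u$. This proves Eq. (12).

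*Part (b).* Let $\pi=(\pi^1,\pi^2)$, and use the norm $\|v\|=\max_e|v(e)|/\pi(e)$. Stochastic matrices that preserve $\pi$ do not increase this norm. Writing $\mathbf M=(1-\varepsilon)\mathbf I+\varepsilon\mathbf K$, we again obtain $\|u^{t+1}\|\ge(1-2\varepsilon)\|u^t\|$.

Let the states be $x,y$, and put $w^t=v_x^t-v_y^t$. Then
$$w^{t+1}=\big[u^t(\mathbf D_{xx}+\mathbf D_{yx}-\mathbf I)+w^t(\mathbf D_{xx}-\mathbf D_{yx})\big]\mathbf M .$$
For $p,p'\in[\alpha,1-\alpha]$ we have $|p+p'-1|+|p-p'|\le1-2\alpha$. Therefore
$$\frac{\|w^{t+1}\|}{\|u^{t+1}\|}\le\frac{1-2\alpha}{1-2\varepsilon}\,\max\Big\{1,\frac{\|w^t\|}{\|u^t\|}\Big\}.$$
If $\varepsilon<\alpha$, it follows that $\|w^n\|<\|u\|$ for large $n$. Since $u+w^n=2v_x^n\in\mathcal N_x$, Eq. (12) holds.

### 13.2 Failure of Identification

Let $\mathbf P$ be a positive stochastic matrix on $\{x,y\}$ with second eigenvalue $\lambda=1-\mathbf P(x,y)-\mathbf P(y,x)\in(0,1)$. Let $\nu$ be its stationary law. Choose $f$ with $\mathbf Pf=\lambda f$ and $f(x)>0>f(y)$; then $\nu f=0$. The reward is $\mathbf 1\{s=x\}$.

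The first model has one mode, with matrix $\mathbf P$, and starts from $\nu$. The second has modes $e=\pm1$, which flip with probability $(1-\lambda)/2$. For small $h>0$, its matrices are
$$\mathbf P_e(s,s')=\mathbf P(s,s')\,\frac{1+he f(s')}{1+h\lambda e f(s)}.$$
They are stochastic because $\mathbf Pf=\lambda f$. Start it from the law $\nu(s)(1+h\lambda ef(s))/2$, which is admissible.

Suppose that $\Pr[E_t=e\mid S_0,\dots,S_t]=(1+h\lambda ef(S_t))/2$, as is true at $t=0$. Then
$$\Pr[E_t=e,\ S_{t+1}=s'\mid S_0,\dots,S_t]=\mathbf P(S_t,s')\,(1+hef(s'))/2 .$$
Summing over $e$ gives $\mathbf P(S_t,s')$. The flip multiplies the conditional mean of the mode by $\lambda$, which restores the hypothesis at time $t+1$. By induction, the second model is stationary and has the same observed law as the first.

The averaged kernel of the second model nevertheless differs from $\mathbf P$:
$$\bar p(x\mid x)=\mathbf P(x,x)\,\frac{1-h^2\lambda f(x)^2}{1-h^2\lambda^2f(x)^2}<\mathbf P(x,x).$$

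Next, let $v(s,e)$ be the discounted value from $(s,e)$ in the second model. For small $h$, we have $\mathbf P_{+1}(s,x)>\mathbf P_{-1}(s,x)$ and $\mathbf P_e(x,x)>\mathbf P_e(y,x)$. The flip probability is below $1/2$. A monotone coupling therefore gives $v(x,1)>v(x,-1)$. Since the observed laws agree, the value of $x$ in the first model is
$$\sum_e\frac{1+h\lambda ef(x)}2\,v(x,e)\;>\;\frac{v(x,1)+v(x,-1)}2 .$$
The right side is $v^{\rm SNS}(x)$ in the second model.

It remains to choose $\mathbf P$. For part (a) with $\varepsilon>\alpha/2$, take $\mathbf P(y,x)$ slightly above $\alpha$, and $\mathbf P(x,y)$ small. For part (b) with $\varepsilon>\alpha$, take both off-diagonal entries slightly above $\alpha$. In each case $(1-\lambda)/2\le\varepsilon$, and both models lie in the required class for small $h$. ∎
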